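\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp bounds on the bus-level frequency Nadir under a uniform loss of
inertia in linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of inertia on the frequency Nadir is well understood for the center
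of inertia of a grid whose machines are scaled copies of one another.
Protections, however, act on bus frequencies, in which many modes interfere. We
study how much the step response at the buses can deteriorate when all inertias
are divided by a common factor $\kappa\ge1$, in linearized lossless networks of
any size and topology.

For swing machines with a uniform damping-to-inertia ratio and any step
disturbance, the Nadir at each bus grows by a factor of at most $\sqrt\kappa$,
the RoCoF by at most $\kappa$, and no peak line flow deviation grows at all.
These factors are best possible. With first-order turbines we consider the worst
Nadir over steps and measurements in a given set of buses. If the damping ratio
is uniform, it grows by a factor of at most
$\sqrt\kappa\,\big(\frac1{2\pi}\ln\kappa+O(1+\ln\eta)\big)$, where $\eta$
measures the spread of the machine time scales. Droops and turbine time
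constants are arbitrary, and the constant $\frac1{2\pi}$ is optimal.
Non-uniform damping ratios add a term logarithmic in the system size, and for
fixed $\kappa>1$ this order is attained. No bound exists in the opposite
direction: on a suitable network, any fixed increase of inertia multiplies the
Nadir of the disturbed bus by an arbitrarily large factor.
\end{abstract}

\section{Introduction}\label{sec.intro}

When a generator trips, the grid frequency falls until primary control arrests
it. The depth of this fall (Nadir) and its rate (RoCoF) decide whether relays
shed load or disconnect further units. Both depend on the inertia of the
rotating machines, which is declining as inverters replace them \cite{milano}.
An operator who knows how the grid performs today would therefore like to know
how much worse it can become with, say, half the inertia.

One line of work addresses the role of inertia through system norms
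\cite{tegling,poolla,pirani}. Paganini and Mallada \cite{pm17,pm20} brought this
analysis to the step-response metrics used in practice. For machines with
parameters proportional to rating, they showed that the center of inertia (COI)
moves like a single representative machine, and computed its Nadir and RoCoF.
Their answer depends on the machine model: the COI Nadir does not depend on
inertia under the swing equation, and decreases with it for an under-damped
machine with a turbine. Deviations from the COI were measured by an $\Ls_2$
synchronization cost.

A relay, however, sees the peak of its own bus frequency. That signal is a sum
of modes with coefficients of either sign, and a change of inertia shifts all
their phases and decay rates. Guo, Zhao and Low \cite{guo} showed that the peak
of each swing mode decreases with damping, and pointed out that the signs
obstruct a direct passage to the bus trajectories. Jiang, Min and Zhang
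\cite{jiang} gave an algorithm for the worst bus Nadir of a given proportional
network. Limkumnerd \cite{lim} used a scaling relation between inertia and
damping, together with a weak-damping approximation, to study line overloads.
We are not aware of an earlier sharp comparison between bus-level peaks at two
levels of inertia that holds on all networks.

In this paper we establish such comparisons for the linearized lossless model
of \cite{pm17}, when all inertias are divided by the same factor $\kappa\ge1$.
The basic law is that the Nadir grows at most like $\sqrt\kappa$.
\begin{itemize}
\item For swing machines with a uniform damping-to-inertia ratio, the law holds
with constant one, at every bus and for every step. Companion bounds hold for
RoCoF, line flows and the synchronization cost (Theorem~\ref{th.swing}).
\item For arbitrary heterogeneous machines with first-order turbines, it holds
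for the worst Nadir over a set of buses, up to logarithmic factors
(Theorem~\ref{th.main}). If the damping ratio is uniform, the bound involves
neither the size of the network nor its lines.
\item Turbines cost a factor $\frac1{2\pi}\ln\kappa$ in the worst case, and
non-uniform damping costs the logarithm of the system size. Adding inertia can
worsen a bus Nadir without bound (Theorem~\ref{th.lower}). The examples for
these three statements concern the Nadir at a single disturbed bus.
\end{itemize}
The upper bounds use no diagonalization. We regard the whole step response as a
state that evolves as inertia is removed. For uniformly damped swing machines
this evolution does not involve the network, and it obeys a maximum principle.
The idea descends from Kac's representation of a damped wave as an undamped one
observed at a random time \cite{kac}. Turbines add a forcing term, which we
control by passivity.

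Section~\ref{sec.model} sets up the model and derives the evolution equation.
Sections~\ref{sec.swing} and~\ref{sec.turbine} treat the swing and turbine
models, Section~\ref{sec.lower} gives the lower bounds, and
Section~\ref{sec.concl} concludes. The longer proofs are in the Appendices.

\section{Dynamic model and bus-level metrics}\label{sec.model}

Consider $n$ generator buses coupled by a connected lossless network with
weighted Laplacian $L$. In deviations from equilibrium, the angle $\theta_i$,
frequency $w_i$ and turbine power $q_i$ obey
\begin{equation}\label{eq.model}
\dot\theta_i=w_i,\qquad
\frac{m_i}{\kappa}\,\dot w_i=-d_iw_i+q_i+u_i-(L\theta)_i,\qquad
\tau_i\dot q_i=-r_i^{-1}w_i-q_i .
\end{equation}
We assume $m_i,\tau_i>0$, $d_i,r_i^{-1}\ge0$ and $d_i+r_i^{-1}>0$. The value
$\kappa=1$ describes the present system, and $\kappa>1$ a loss of inertia. We
use the following terms.
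\begin{itemize}
\item A \emph{swing machine} has $r_i^{-1}=0$.
\item Damping is \emph{uniform} if $d_i/m_i$ does not depend on $i$.
\item Machines are \emph{proportional} if $d_i/m_i$, $r_i^{-1}/m_i$ and $\tau_i$
do not depend on $i$. This is the setting of \cite{pm17}.
\item A machine is \emph{under-damped} (at $\kappa=1$) if
$4m_i\tau_ir_i^{-1}>(m_i-d_i\tau_i)^2$. This is the case in which \cite{pm17}
computes the COI Nadir.
\end{itemize}
It is convenient to introduce the rates
\[
\delta_i=\frac{d_i}{m_i},\qquad \varepsilon_i=\frac1{\tau_i},\qquad
\gamma_i=\frac{r_i^{-1}}{m_i\tau_i^2},\qquad
\rho_i=\frac{d_i+r_i^{-1}}{m_i}=\delta_i+\frac{\gamma_i}{\varepsilon_i^2},
\]
and to write $M=\diag(m_i)$ and $\delta=\min_i\delta_i$.

\subsection{Step response and Nadir}

Starting from rest, a step $u(t)=u_0$, $t\ge0$, produces angles
$\theta^\kappa(t)$ and frequencies $w^\kappa(t)=W^\kappa(t)u_0$, where
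$W^\kappa$ has Laplace transform
\[
\hat W^\kappa(s)=\Big[\diag\Big(\frac{m_i}{\kappa}s^2+d_is
+\frac{r_i^{-1}s}{\tau_is+1}\Big)+L\Big]^{-1}.
\]
The Nadir and RoCoF at bus $i$ are $\|w_i^\kappa\|_\infty$ and
$\|\dot w_i^\kappa\|_\infty$. For a nonempty set $S$ of buses, the \emph{worst
Nadir over $S$} is
\begin{equation}\label{eq.N}
N(\kappa):=\max_{i,k\in S}\ \sup_{t\ge0}|W^\kappa_{ik}(t)| .
\end{equation}
It is finite and positive (Lemma~\ref{lem.passive}). If $S$ is one bus, it is
the Nadir at the site of a unit disturbance. If $S$ contains all buses, it is
the largest deviation anywhere in the grid over all steps with
$\sum_i|u_{0i}|\le1$, one of the metrics of \cite{jiang}.

\subsection{An evolution equation in the inertia}

Let $a=\sqrt\kappa$, and rescale time and amplitude by
\begin{equation}\label{eq.X}
X_a(t):=a^{-1}W^\kappa(t/a).
\end{equation}
The transform of $X_a$ is $\hat W^\kappa(as)$, that is,
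\begin{equation}\label{eq.H}
H(s)=(MP(s)+L)^{-1},\qquad P=\diag(P_l),\qquad
P_l(s)=s^2+a\delta_ls+\frac{\gamma_l}{\varepsilon_l}\,
\frac{s}{s+\varepsilon_l/a}.
\end{equation}
Thus $X_a$ is the step response of $T(s):=sH(s)$. We suppress the dependence on
$a$ in $H$, $T$ and $P$, and also in
\[
\beta:=\frac{a\delta}2,\qquad K=\diag(K_l),\qquad
K_l(s):=a\delta_l+\frac{\gamma_l/a}{(s+\varepsilon_l/a)^2}.
\]
For $\nu\in\{-1,0,1\}$ define the operator
\begin{equation}\label{eq.G}
(\G_\nu y)(t):=-\beta t\,y(t)
+\beta\int_0^te^{-\beta(t-v)}(\beta v+\nu)\,y(v)\,dv .
\end{equation}
The transform of $\G_\nu y$ is
$\frac{\beta}{s+\beta}\big(s\,\partial_s\hat y+\nu\hat y\big)$.

\begin{proposition}\label{prop.evol}
The rescaled response satisfies
\begin{equation}\label{eq.evols}
a\,\partial_aH=\frac{\beta s}{s+\beta}\,\partial_sH-\hat R,\qquad
\hat R:=\frac1{s+\beta}\,TM(K-2\beta I)T .
\end{equation}
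In the time domain, $a\,\partial_aX_a=\G_0X_a-R$, entry by entry.
\end{proposition}

\begin{proof}
From \eqref{eq.H}, $\partial_sP_l=2s+K_l$ and $a\,\partial_aP_l=sK_l$. Hence
\[
a\,\partial_aP_l-\frac{\beta s}{s+\beta}\,\partial_sP_l
=\frac{s^2}{s+\beta}(K_l-2\beta).
\]
Now use $\partial H=-HM(\partial P)H$ for both derivatives. Since $X_a$ comes
from a finite-dimensional linear system depending smoothly on $a$, the transform
commutes with $\partial_a$.
\end{proof}

The operator $\G_0$ contains no information about the network. Its useful
property is the following maximum principle.

\begin{lemma}\label{lem.max}
Fix $t_0>0$. The propagator of $a\,\partial_ay=\G_\nu y$ toward increasing $a$
has norm at most one on $\Ls_\infty(0,t_0)$. For $\nu=0$ it preserves
nonnegativity and has norm at most one on every $\Ls_p(0,t_0)$,
$1\le p\le\infty$. Moreover,
\begin{equation}\label{eq.kill}
(\G_01)(t)=-(1-e^{-\beta t}).
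\end{equation}
\end{lemma}

\begin{proof}
On $(0,t_0)$ the operator $\G_\nu$ is bounded and continuous in $a$. The
propagator is therefore a norm limit of products of Euler steps $I+h\G_\nu$,
with $h>0$ so small that $h\beta t_0\le1$. We have
$|\beta v+\nu|\le\beta v+1$ and
\[
\beta\int_0^te^{-\beta(t-v)}(\beta v+1)\,dv=\beta t .
\]
So each step has $\Ls_\infty$ norm at most one. The same identity gives
\eqref{eq.kill}. For $\nu=0$ each step preserves nonnegativity, and
$\beta^2v\int_v^{t_0}e^{-\beta(t-v)}dt\le\beta v$ shows that its $\Ls_1$ norm is
at most one. The other values of $p$ follow by Riesz--Thorin interpolation.
\end{proof}

\section{The swing dynamics}\label{sec.swing}

For uniformly damped swing machines $K=2\beta I$, and the remainder $R$
vanishes. We can then compare any output under any step.

\begin{theorem}[Square-root law]\label{th.swing}
Consider swing machines with uniform damping and arbitrary inertias $m_i$. For
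all $\kappa\ge1$, all $u_0,\cv\in\R^n$ and $1\le p\le\infty$,
\begin{align}
\|\cv^\top\theta^\kappa\|_\infty&\le\|\cv^\top\theta^1\|_\infty,
\label{eq.angle}\\
\|\cv^\top w^\kappa\|_p&\le\kappa^{\frac12(1-\frac1p)}\,\|\cv^\top w^1\|_p,
\label{eq.freq}\\
\|\cv^\top\dot w^\kappa\|_\infty&\le\kappa\,\|\cv^\top\dot w^1\|_\infty,
\label{eq.rocof}
\end{align}
where norms may be infinite. At fixed inertia, each of these norms is a
nonincreasing function of the damping ratio $\delta$.
\end{theorem}

\begin{proof}
Let $y_\nu$ have transform $s^{-\nu}\cv^\top Hu_0$. Since $X_a(0)=0$,
\eqref{eq.X} gives
\[
y_1(t)=\cv^\top\theta^\kappa(t/a),\qquad
y_0(t)=a^{-1}\cv^\top w^\kappa(t/a),\qquad
y_{-1}(t)=a^{-2}\cv^\top\dot w^\kappa(t/a).
\]
By \eqref{eq.evols} with $R=0$,
\[
a\,\partial_a\hat y_\nu=s^{-\nu}\frac{\beta s}{s+\beta}\,
\partial_s(s^\nu\hat y_\nu)
=\frac{\beta}{s+\beta}\big(s\,\partial_s\hat y_\nu+\nu\hat y_\nu\big),
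\]
so $a\,\partial_ay_\nu=\G_\nu y_\nu$. By Lemma~\ref{lem.max} with
$t_0\to\infty$, the norms $\|y_{\pm1}\|_\infty$ and $\|y_0\|_p$ are
nonincreasing in $a$. Undoing the scaling gives
\eqref{eq.angle}--\eqref{eq.rocof}. By \eqref{eq.H}, $X_a$ is also the response
of the original system with its damping multiplied by $a$, which gives the last
statement.
\end{proof}

We note several consequences.
\begin{itemize}
\item Halving the inertia deepens the Nadir by less than $42\%$, at every bus
and for every step.
\item Line flow deviations have the form $\cv^\top\theta$, so their peaks do not
increase. The case $p=1$ of \eqref{eq.freq} gives the same conclusion for the
worst flow under bounded time-varying disturbances, because $W^\kappa$ is the
impulse response from $u$ to $\theta$. For identical machines, an analogous
monotonicity of an $\mathcal H_\infty$ norm appears in \cite{pirani}.
\item Let $\tilde w$ be the vector of deviations from the COI frequency. Summing
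over buses with $p=2$, the synchronization cost of \cite{pm17} satisfies
$\|\tilde w^\kappa\|_2^2\le\sqrt\kappa\,\|\tilde w^1\|_2^2$, whatever the
ratings.
\item The monotonicity in damping found in \cite{guo} for the peak of each mode
holds for the bus trajectories themselves.
\item The proof uses no property of $L$. The theorem holds for any real coupling
matrix, such as the non-symmetric one of a lossy network.
\end{itemize}

\begin{example}\label{ex.two}
Take two swing machines with $m_1=1$, $m_2=f=\delta^{-2}$ and $d_i=\delta m_i$,
joined by a unit line. Let $h_\lambda$ have transform
$(s^2/\kappa+\delta s+\lambda)^{-1}$. With $\lambda=1+1/f$,
\[
W^\kappa_{11}=\frac{h_0+fh_\lambda}{1+f},\qquad
W^\kappa_{12}=\frac{h_0-h_\lambda}{1+f},\qquad
W^\kappa_{22}=\frac{h_0+h_\lambda/f}{1+f},
\]
and $0\le h_0\le1/\delta$. Apply a unit step at bus 1 and let $\delta\to0$. The
peaks of $\theta_1-\theta_2$, $w_1$ and $\dot w_1$ tend to $2$, $\sqrt\kappa$
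and $\kappa$, and $N(\kappa)\to\sqrt\kappa$ for $S=\{1,2\}$. So the three
$\Ls_\infty$ factors in Theorem~\ref{th.swing} are best possible, although the
COI Nadir does not depend on $\kappa$.
\end{example}

\section{Heterogeneous machines with turbine dynamics}\label{sec.turbine}

We now allow all parameters in \eqref{eq.model} to be arbitrary.

\subsection{Nadir over the whole transient}

Three dimensionless numbers enter the bound. With
\[
\vartheta_+:=\max_i\,(\delta_i^3+\gamma_i),\qquad
\vartheta_-:=\min_i\,\min\{\delta_i^3+\gamma_i,\ 27\rho_i^3\},\qquad
m_S:=\min_{i\in S}m_i,
\]
they are
\begin{equation}\label{eq.params}
\eta:=\frac{\vartheta_+}{\vartheta_-},\qquad
\xi:=1-\frac{\min_i\delta_i}{\max_i\delta_i},\qquad
\Lambda:=\frac{\sum_i(d_i+r_i^{-1})}{m_S\,\vartheta_+^{1/3}},
\end{equation}
where $\xi:=0$ if all $d_i$ vanish. None of them depends on $L$.
\begin{itemize}
\item $\eta\ge1$ measures the spread of the machine time scales. An under-damped
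machine has $4\rho_i\varepsilon_i>(\varepsilon_i+\delta_i)^2$, hence
$\varepsilon_i<4\rho_i$ and $\gamma_i\le\rho_i\varepsilon_i^2\le16\rho_i^3$. The
term $27\rho_i^3$ is therefore inactive for under-damped machines, as it is for
swing machines. In particular $\eta=1$ for proportional machines of either kind.
\item $\xi\in[0,1]$ vanishes exactly when damping is uniform.
\item $\Lambda$ measures the size of the system relative to the smallest machine
in $S$. For $n$ copies of one machine it is proportional to $n$.
\end{itemize}

\begin{theorem}[Nadir]\label{th.main}
There is an absolute constant $C$ such that, for every network
\eqref{eq.model}, every set $S$ and every $\kappa\ge1$,
\begin{equation}\label{eq.main}
\frac{N(\kappa)}{N(1)}\le\sqrt\kappa\,\Big[\frac{\ln\kappa}{2\pi}
+\frac{\ln\eta}{\pi}+\xi\,(1+\ln^+\Lambda)\ln\kappa+C\Big],
\end{equation}
where $\ln^+=\max\{\ln,0\}$.
\end{theorem}

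The proof is in Appendix~\ref{app.main}. The following picture guides it. In the
rescaled time, a turbine damps an oscillation of high frequency $\omega$ at a
rate of order $\gamma_l/(a\omega^2)$. At time $t$, frequencies well above
$\sqrt{\vartheta_+t}$ have not yet felt the turbines, and the maximum principle
applies to them. Frequencies well below $\sqrt{\vartheta_-t/a}$ have settled.
The band in between has logarithmic width $\frac12\ln(a\eta)$, and passivity
limits its contribution to $\frac2\pi N(1)$ per unit of width.

\begin{remark}\label{rem.sat}
If damping is uniform and $\delta>0$, the proof also gives \eqref{eq.main} with
the bracket replaced by $\frac1\pi\ln(1+\max_i\gamma_i/\delta^3)+C$. So for fixed
machine types the growth is $O(\sqrt\kappa)$, uniformly over networks.
\end{remark}

\subsection{The first swing}

We have not optimized $C$. For the first seconds of the response a bound with
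explicit constants is available.

\begin{proposition}[First swing]\label{prop.first}
Assume uniform damping and arbitrary turbines, and let $\gamma=\max_l\gamma_l$.
For $\kappa\ge1$, $t_0>0$, $i,k\in S$ and $0\le t\le t_0/\sqrt\kappa$,
\[
|W_{ik}^\kappa(t)|\le
\Big[\sqrt\kappa+\tfrac38\,\gamma t_0^3\,(\sqrt\kappa-1)\Big]N(1).
\]
\end{proposition}

The proof is also in Appendix~\ref{app.main}. For instance, suppose that on its
own base each machine has $m_i\ge10$\,s, $r_i^{-1}\le20$ and $\tau_i\ge8$\,s, so
that $\gamma\le1/32$. Take $\kappa=2$ and $t_0=4$\,s. With half the inertia, the
deviations then stay below $1.73\,N(1)$ during the first $2.8$\,s, on any
uniformly damped network.

\section{Limits of the square-root law}\label{sec.lower}

The next result shows that the terms in $\ln\kappa$ and $\ln\Lambda$ of
\eqref{eq.main} are both needed, as is the restriction $\kappa\ge1$.

\begin{theorem}\label{th.lower}
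In each of the following statements the networks are finite stars and $S$
consists of the center.
\begin{enumerate}
\item[(a)] For every $\kappa\ge1$ there is a network of proportional
under-damped machines, with $d_i>0$, such that
\[
\frac{N(\kappa)}{N(1)}\ge\sqrt\kappa\,\Big(\frac{\ln\kappa}{2\pi}-\frac32\Big).
\]
\item[(b)] For every $\kappa\in(0,1)$, the ratio $N(\kappa)/N(1)$ is unbounded
over networks of proportional swing machines. It is also unbounded over networks
of proportional machines that are under-damped at both levels of inertia.
\item[(c)] Fix $\kappa>1$ and two damping ratios $0<\delta_1<\delta_2$. There
are $c>0$ and networks of swing machines, each having one of these two ratios,
for which $\Lambda$ is arbitrarily large and $N(\kappa)/N(1)\ge c\ln\Lambda$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendix~\ref{app.echo}. There the modes return
to a common phase at a late time. This echo is damped out at one level of
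inertia and survives at the other. Part (c) is proved in
Appendix~\ref{app.damp}. There two groups of machines return echoes that cancel
at $\kappa=1$ and fail to cancel at $\kappa>1$.

Combining Theorems~\ref{th.swing}, \ref{th.main} and~\ref{th.lower} with
Example~\ref{ex.two}, we obtain the worst case for the two machine families of
\cite{pm17}.

\begin{corollary}\label{cor.prop}
Take the supremum over all networks of proportional machines, all machine
parameters of the indicated kind, and all sets $S$. For $\kappa\ge1$,
\[
\sup\frac{N(\kappa)}{N(1)}=
\begin{cases}
\sqrt\kappa&\text{for swing machines},\\[2pt]
\sqrt\kappa\,\big(\frac1{2\pi}\ln\kappa+O(1)\big)
&\text{for under-damped turbine machines}.
\end{cases}
\]
For $\kappa<1$ both suprema are infinite.
\end{corollary}

\section{Conclusions}\label{sec.concl}

At the center of inertia, the swing and turbine models give different verdicts
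on inertia. At the buses their worst cases nearly agree. With uniform damping,
dividing all inertias by $\kappa$ can deepen the worst Nadir by $\sqrt\kappa$
under either model, and turbines add at most a logarithmic factor. For such a
bound to be independent of the network, proportionality of droops and equality
of turbine time constants are not needed. Uniform damping cannot be dropped,
although its failure costs only the logarithm of the system size.

Several questions remain. Our results concern the linearized model and a loss of
inertia by a common factor, and do not cover losses concentrated in one region.
The networks of Theorem~\ref{th.lower} are finely tuned and have very unequal
ratings. We have not shown that the same effects occur when $S$ contains all
buses, nor that the term $\ln\eta$ in \eqref{eq.main} is necessary.

\appendices

\section{Proofs of Theorem~\ref{th.main} and Proposition~\ref{prop.first}}
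\label{app.main}

Fix $i,k\in S$ and $a\ge1$. Write $N=N(1)$ and
$\bar T=\frac12(T_{ii}+T_{kk})$, and let $X$ be the $(i,k)$ entry of $X_a$. The
letter $C$ denotes absolute constants. Let $Y(s)=MP(s)/s=\diag(Y_l)$, so that
$T=(Y+L/s)^{-1}$. For $s=\sigma+\jj\omega$ with $\sigma\ge0$ we have
\begin{equation}\label{eq.reY}
\frac{\re Y_l(s)}{m_l}\ge\sigma+a\delta_l+g_l(s)>0,\qquad
g_l(s):=\frac{\gamma_l/a}{|s+\varepsilon_l/a|^2}=|K_l(s)-a\delta_l| .
\end{equation}

\subsection*{Consequences of passivity}

\begin{lemma}\label{lem.passive}
The following hold.
\begin{enumerate}
\item[(i)] For every $a>0$, $T$ is strictly proper, has no poles in
$\re s\ge0$, and $T(0)=\one\one^\top/\sum_lY_l(0)$. In particular
$N(\kappa)<\infty$ and $N(\kappa)\ge1/\sum_l(d_l+r_l^{-1})$.
\item[(ii)] For $\sigma=\re s\ge0$ we have $|\re T_{ik}|\le\re\bar T$, and for
every diagonal matrix $\Delta$,
\[
|(TM\Delta T)_{ik}|\le
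\max_l\frac{|\Delta_l|}{\sigma+a\delta_l+g_l(s)}\ \re\bar T(s).
\]
\item[(iii)] For $\sigma\ge0$ and $c>0$,
\[
\frac1\pi\int_{\R}\frac{c}{c^2+\omega^2}\re\bar T(\sigma+\jj\omega)\,d\omega
=\bar T(\sigma+c)\le\min\Big\{N,\frac1{m_Sc}\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $\re s\ge0$, $s\ne0$, the Hermitian part of $Y+L/s$ is at least
$\re Y\succ0$. So $\|T(s)\|\le1/\min_l\re Y_l(s)$, which stays bounded as
$s\to0$. Since $T$ is rational, it has no poles in the closed half-plane. At
infinity $T\sim M^{-1}/s$. From $T(sY+L)=sI$ we get $T(0)L=0$, so the symmetric
matrix $T(0)$ is a multiple of $\one\one^\top$. The multiple is determined by
$TY\one=\one$. Finally, $W^\kappa(t)\to aT(0)$ and $Y_l(0)=a(d_l+r_l^{-1})$.

(ii) As $T$ is symmetric, its entrywise real part is its Hermitian part, and
\[
\re T=T^*\big(\re Y+\re(1/s)L\big)T\succeq T^*(\re Y)T\succeq0 .
\]
This gives the first claim, and also $\sum_l\re Y_l\,|T_{li}|^2\le\re T_{ii}$,
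and likewise for $k$. Now use \eqref{eq.reY} and
$2|T_{li}T_{lk}|\le|T_{li}|^2+|T_{lk}|^2$.

(iii) The equality is Poisson's formula. For real $x>0$ the positive definite
matrix $Y(x)+L/x$ is nondecreasing in $a$. So $T_{ii}(x)$ is at most its value
for $a=1$, which is $x\int_0^\infty e^{-xt}W^1_{ii}(t)\,dt\le N$. Also
$Y(x)+L/x\succeq xM$, so $T_{ii}(x)\le1/(m_ix)$. The same holds for $k$.
\end{proof}

By part (i), the step response has the representation
\begin{equation}\label{eq.sine}
X(t)=\int_0^\infty\phi(\omega)\sin\omega t\,d\omega,\qquad
\phi(\omega):=\frac{2\re T_{ik}(\jj\omega)}{\pi\omega}
=-\frac2\pi\im H_{ik}(\jj\omega).
\end{equation}
By part (ii), $|\phi|\le\bar\phi:=2\re\bar T(\jj\omega)/(\pi\omega)$. Put
$\varrho(\omega):=\min_l\big(a\delta_l+g_l(\jj\omega)\big)$.

\begin{lemma}\label{lem.band}
For $c>0$, $0<c_1\le c_2$ and $\omega>0$,
\begin{gather}
\int_0^\infty\frac{c\omega}{c^2+\omega^2}\,\bar\phi\,d\omega\le N,\qquad
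\int_0^\infty\min\Big\{\frac\omega c,\frac c\omega\Big\}\bar\phi\,d\omega\le2N,
\label{eq.one}\\
\int_{c_1}^{c_2}\bar\phi\,d\omega\le\frac2\pi N\Big(\ln\frac{c_2}{c_1}+4\Big),
\label{eq.many}\\
|\phi'(\omega)|\le\Big(\frac1\omega+\frac2{\varrho(\omega)}\Big)\bar\phi(\omega).
\label{eq.smooth}
\end{gather}
Moreover, with $\vartheta=\vartheta_-/a$,
\begin{equation}\label{eq.rho}
1/\varrho(\omega)\le6\,\vartheta^{-1/3}+4\omega^2/\vartheta .
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq.one} is Lemma~\ref{lem.passive}(iii) with
$\sigma=0$, and it implies the second. Integrating the first against $dc/c$
gives
\[
\int_0^\infty\Big(\arctan\frac{c_2}\omega-\arctan\frac{c_1}\omega\Big)
\bar\phi\,d\omega\le N\ln\frac{c_2}{c_1}.
\]
The bracket is nonnegative, and on $[c_1,c_2]$ it is at least
$\frac\pi2-\frac\omega{c_2}-\frac{c_1}\omega$. With the second bound in
\eqref{eq.one} this proves \eqref{eq.many}.

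For \eqref{eq.smooth}, apply Lemma~\ref{lem.passive}(ii) to
$\partial_sH=-s^{-2}TM(2sI+K)T$ at $s=\jj\omega$, using
$|2s+K_l|\le2\omega+a\delta_l+g_l$.

For \eqref{eq.rho}, consider
$a\delta_l+g_l(\jj\omega)=a\delta_l+(\gamma_l/a)/(\omega^2+\varepsilon_l^2/a^2)$.
If $\omega\le\varepsilon_l/a$, this is at least
$a\rho_l/2\ge\vartheta^{1/3}/6$. If $\omega>\varepsilon_l/a$, it is at least
$\delta_l+\gamma_l/(2a\omega^2)$. One of $\delta_l^3$ and $\gamma_l$ is at least
$\vartheta_-/2$, so the last sum is at least $\vartheta^{1/3}/2$ or at least
$\vartheta/(4\omega^2)$.
\end{proof}

\subsection*{Low frequencies}

Let $\A_b$ be the causal filter $b/(s+b)$, which has norm one on $\Ls_\infty$.
With $Q=b\omega/(b^2+\omega^2)$, \eqref{eq.sine} gives
\begin{equation}\label{eq.filter}
(\A_bX)(t)=\int_0^\infty\Big[Q\,(e^{-bt}-\cos\omega t)
+\frac{b^2}{b^2+\omega^2}\sin\omega t\Big]\phi\,d\omega .
\end{equation}
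We have $|b\,\partial_bQ|\le Q$, $|b\,\partial_be^{-bt}|\le1$ and
$b\,\partial_b\frac{b^2}{b^2+\omega^2}=2Q^2\le Q$. Hence, by \eqref{eq.one},
\begin{equation}\label{eq.bandpass}
\|b\,\partial_b\A_bX\|_\infty\le4N .
\end{equation}

\begin{lemma}\label{lem.low}
Let $\vartheta>0$ satisfy \eqref{eq.rho} for all $\omega>0$. If $t>0$ and
$b\ge b_0:=1/t+\sqrt{\vartheta t}$, then
\[
|(\A_bX)(t)|\le N\Big(\frac2\pi\ln\frac b{b_0}+C\Big).
\]
\end{lemma}

\begin{proof}
The term containing $Q$ in \eqref{eq.filter} contributes at most $2N$. Let
$\chi(\omega)=\max\{1-\omega/b_0,0\}$. The difference
$|b^2/(b^2+\omega^2)-\chi|$ is at most $\omega/b_0$ on $(0,b_0)$, at most $1$ on
$[b_0,b]$, and at most $b/\omega$ beyond $b$. By \eqref{eq.one} and
\eqref{eq.many}, it remains to show that
\[
J:=\int_0^{b_0}\chi\phi\sin\omega t\,d\omega
\]
satisfies $|J|\le CN$. Put $x=\vartheta^{1/3}t$, so that $b_0t=1+x^{3/2}$.

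If $x\le1$, then $|\sin\omega t|\le2\omega/b_0$, and $|J|\le4N$ by
\eqref{eq.one}.

If $x>1$, then $b_0^2\le4\vartheta t$. Since $\phi=O(1/\omega)$ at zero and
$\chi(b_0)=0$, integration by parts gives
$J=-t^{-1}\int_0^{b_0}(\chi\phi)'(1-\cos\omega t)\,d\omega$. By
\eqref{eq.smooth}, \eqref{eq.rho} and $|\chi'|=1/b_0\le1/\omega$,
\[
|J|\le C\int_0^{b_0}\min\{1,\omega^2t^2\}
\Big[\frac1{\omega t}+\frac{\omega^2}{b_0^2}+\frac1x\Big]\bar\phi\,d\omega .
\]
The first two terms each integrate to at most $2N$, by \eqref{eq.one} with
$c=1/t$ and $c=b_0$. Splitting the third at $\omega=1/t$ and using
\eqref{eq.one} and \eqref{eq.many}, it is at most
$CN\big(1+\ln(1+x^{3/2})\big)/x\le CN$.
\end{proof}

\subsection*{High frequencies}

We use a cutoff that moves with time but does not depend on $a$:
\[
b(t):=1/t+\sqrt{\vartheta_+t},\qquad Z^b:=X-\A_bX,\qquad Z(t):=Z^{b(t)}(t).
\]

\begin{lemma}\label{lem.high}
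$\|Z\|_\infty\le N\big[11+\xi(1+\ln^+\Lambda)\ln\kappa\big]$.
\end{lemma}

\begin{proof}
For fixed $b$, the transform of $Z^b$ is $\frac s{s+b}H_{ik}$. Multiplying
\eqref{eq.evols} by $\frac s{s+b}$ gives
$a\,\partial_aZ^b=\G_0Z^b-E_1^b-E_2^b$, where
\[
\hat E_1^b=\frac\beta{s+\beta}\,\frac{bs}{(s+b)^2}H_{ik},\qquad
\hat E_2^b=\frac s{s+b}\hat R_{ik}.
\]
Setting $b=b(t)$, we obtain
\begin{gather}
a\,\partial_aZ(t)=(\G_0Z)(t)-E_1^{b(t)}(t)-E_2^{b(t)}(t)+E_3(t),\label{eq.Z}\\
E_3(t):=\beta^2\int_0^te^{-\beta(t-v)}v\,
\big[Z^{b(t)}(v)-Z^{b(v)}(v)\big]dv .\nonumber
\end{gather}
We bound the three errors in turn.

The function $bsH_{ik}/(s+b)^2$ is the transform of $b\,\partial_b\A_bX$. By
\eqref{eq.bandpass}, $|E_1^b(t)|\le4N(1-e^{-\beta t})$.

Since $|tb'(t)|\le b(t)$, \eqref{eq.bandpass} bounds the bracket in $E_3$ by
$4N\ln(t/v)$. As $v\ln(t/v)\le t-v$,
\[
|E_3(t)|\le4N\beta^2\int_0^txe^{-\beta x}dx\le4N(1-e^{-\beta t}).
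\]

For $E_2^b$ we invert the transform along $\re s=\sigma=1/t$. On this line
$|K_l-2\beta|\le\xi a\delta_l+g_l$ and $g_l\le\vartheta_+/(a\omega^2)$. With
$c^2=\vartheta_+t/a$, it follows that
\[
\frac{|K_l-2\beta|}{\sigma+a\delta_l+g_l}\le\xi+\frac{g_l}{\sigma+g_l}
\le\xi+\frac{c^2}{c^2+\omega^2}.
\]
By Lemma~\ref{lem.passive}(ii) and $|s|\le|s+\beta|$,
\[
|E_2^b(t)|\le\frac e{2\pi}\int_\R\frac1{|s+b|}
\Big(\xi+\frac{c^2}{c^2+\omega^2}\Big)\re\bar T(\sigma+\jj\omega)\,d\omega .
\]
In the second term we use $|s+b|\ge b$. In the first we use
\[
\frac1{|s+b|}\le\frac1{\sqrt{b^2+\omega^2}}
=\int_b^\infty\frac{x\,dx}{(x^2+\omega^2)^{3/2}}
\le\int_b^\infty\frac{dx}{x^2+\omega^2}.
\]
Lemma~\ref{lem.passive}(iii) then yields
\[
|E_2^b(t)|\le\frac e2\Big[\frac cbN
+\xi\int_b^\infty\min\Big\{N,\frac1{m_Sx}\Big\}\frac{dx}x\Big]
\le\frac e2N\Big[\frac cb+\xi\Big(1+\ln^+\frac1{m_SNb}\Big)\Big].
\]
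For $b=b(t)$ we have $c/b\le a^{-1/2}$ and $b\ge\vartheta_+^{1/3}$. By
Lemma~\ref{lem.passive}(i), $1/(m_SNb)\le\Lambda$. Thus
\[
|E_2^{b(t)}(t)|\le F(a):=\frac e2N\big[a^{-1/2}+\xi(1+\ln^+\Lambda)\big].
\]

The errors $E_1$ and $E_3$ carry the factor $1-e^{-\beta t}$ that appears in
\eqref{eq.kill}, and for this reason they do not accumulate. Indeed, let
$U(a)=8N+\int_1^aF(x)\,dx/x$, regarded as a constant function of $t$. By
\eqref{eq.kill},
\[
a\,\partial_aU-\G_0U\ge F(a)+8N(1-e^{-\beta t}).
\]
Together with \eqref{eq.Z}, this gives $(a\,\partial_a-\G_0)(U\pm Z)\ge0$. At
$a=1$ we have $|Z|\le2\|X\|_\infty\le2N$, so $U\pm Z\ge0$. On any interval
$(0,t_0)$, $Z$ is the image of $X$ under a fixed bounded operator, so it is
continuously differentiable in $a$ with values in $\Ls_\infty(0,t_0)$. Variation
of constants and the positivity in Lemma~\ref{lem.max} give $|Z|\le U(a)$ for
all $a\ge1$. Finally,
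$U(a)\le N\big[8+e+\frac e4\xi(1+\ln^+\Lambda)\ln\kappa\big]$.
\end{proof}

\subsection*{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{th.main}]
Write $X(t)=Z(t)+(\A_{b(t)}X)(t)$. Take $\vartheta=\vartheta_-/a$ in
Lemma~\ref{lem.low}, so that $1\le b(t)/b_0\le\sqrt{a\eta}$. With
Lemma~\ref{lem.high},
\[
\|X\|_\infty\le N\Big[\frac1\pi\ln(a\eta)+\xi(1+\ln^+\Lambda)\ln\kappa+C\Big].
\]
Since $\|W_{ik}^\kappa\|_\infty=a\|X\|_\infty$ and $a=\sqrt\kappa$, this is
\eqref{eq.main}. For Remark~\ref{rem.sat}, note that $\varrho\ge\delta$. We may
therefore take $\vartheta=\delta^3$ instead, and then
$1\le b(t)/b_0\le\sqrt{\vartheta_+/\delta^3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.first}]
With uniform damping, $|K_l-2\beta|=g_l\le\gamma/(a|s|^2)$. Invert $\hat R_{ik}$
along $\re s=\sigma=3/t$. By Lemma~\ref{lem.passive}(ii) and (iii), and
$|s+\beta|\ge\sigma$,
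\[
|R_{ik}(t)|\le\frac{e^3}{2\pi}\,\frac{\gamma}{a\sigma^2}
\int_\R\frac{\re\bar T(\sigma+\jj\omega)}{\sigma^2+\omega^2}\,d\omega
\le\frac{e^3}{54}\,\frac{\gamma t^3}aN\le\frac38\,\frac{\gamma t^3}aN .
\]
Proposition~\ref{prop.evol}, Lemma~\ref{lem.max} and variation of constants give
\[
\sup_{t\le t_0}|X(t)|\le N+\tfrac38\gamma t_0^3N\int_1^a\frac{dx}{x^2}
=N\Big[1+\tfrac38\gamma t_0^3\Big(1-\frac1a\Big)\Big].
\]
Multiplying by $a$ and using \eqref{eq.X} proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{th.lower}(a) and (b)}\label{app.echo}

Label the center of a star by $0$, and attach leaf $l$ by a line of susceptance
$m_l\nu_l$. Eliminating the leaves in \eqref{eq.H} gives
\begin{equation}\label{eq.star}
\frac1{H_{00}}=m_0P_0+\sum_{l\ge1}\frac{m_l\nu_l\,P_l}{P_l+\nu_l}.
\end{equation}
In this appendix and the next, $X_a$ stands for its $(0,0)$ entry, so that
$N(\kappa)/N(1)=a\|X_a\|_\infty/\|X_1\|_\infty$. The first lemma is Foster's
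synthesis \cite{foster}.

\begin{lemma}\label{lem.foster}
Let $0=\lambda_0<\lambda_1<\dots<\lambda_n$ and $\mu_0,\dots,\mu_n>0$. There are
inertias and susceptances for a star such that, if all $P_l$ equal a common
function $P_0$, then $H_{00}=\sum_l\mu_l/(P_0+\lambda_l)$.
\end{lemma}

\begin{proof}
The function $F(z)=\sum_l\mu_l/(z+\lambda_l)$ has negative derivative on the
real axis away from its poles. So it has one simple zero $-\nu_l<0$ between each
pair of consecutive poles, and no others. The function $1/(zF(z))$ is regular at
$0$, tends to $m_0:=1/\sum_l\mu_l$ at infinity, and has the positive residue
$-1/(\nu_lF'(-\nu_l))$ at $-\nu_l$. Call this residue $m_l\nu_l$ and compare
with \eqref{eq.star}.
\end{proof}

For $\Omega>1$ and $A,B\ge0$ define
\[
\phi_0(\omega):=\frac2\pi\,\frac{1-\omega/\Omega}{\sqrt{\omega^2-1}}
\quad(1<\omega<\Omega),\qquad
I(A,B):=\int\phi_0(\omega)\,e^{-A-B/\omega^2}d\omega,
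\]
with $\phi_0=0$ elsewhere. We will use two properties:
\begin{equation}\label{eq.phi0}
I(0,0)\ge\frac2\pi(\ln\Omega-1),\qquad
\Big|\int\phi_0(\omega)\sin\omega t\,d\omega\Big|\le1\quad(t\in\R).
\end{equation}
The first follows by integration. For the second, recall the Mehler--Sonine
formula \cite[Sec.~6.13]{watson}:
$\frac2\pi\int_1^\infty\frac{\sin\omega t}{\sqrt{\omega^2-1}}\,d\omega
=\operatorname{sgn}(t)J_0(t)$, where the Bessel function satisfies $|J_0|\le1$.
Convolve both sides with the Fej\'er kernel, the probability density whose
Fourier transform is $\max\{1-|\omega|/\Omega,0\}$. The integrals may be
exchanged because the truncated integrals in $\omega$ are uniformly bounded:
$(\omega^2-1)^{-1/2}-\omega^{-1}$ is integrable on $(1,\infty)$, and the sine
integral is bounded.

\begin{lemma}\label{lem.echo}
Fix $\Omega>1$, $A>0$, $B\ge0$, $a>0$ and $x\in(0,1)$. There is a sequence of
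stars of proportional machines with $d_i>0$ such that
\[
\liminf\|X_a\|_\infty\ge I(aA,B/a),\qquad
\limsup\|X_1\|_\infty\le\max\{1,I(xA,xB)\}.
\]
The machines are swing machines if $B=0$, and are under-damped at both levels of
inertia if $B>0$.
\end{lemma}

\begin{proof}
The sequence is indexed by $t_0\to\infty$. Let $\delta=2A/t_0$. If $B=0$, use
swing machines and put $\lambda(\omega)=\omega^2$. If $B>0$, let
$\gamma=\varepsilon=2B/t_0$ and put $\lambda(\omega)=\omega^2-1$. In that case
the under-damped condition at level $a$ reads $(a\delta-\varepsilon/a)^2<4$. It
holds for large $t_0$, as does the one at level $1$.

Let $h_\lambda$ have transform $1/(P_0+\lambda)$. We claim that, uniformly in
$t\ge0$ and $\omega\in[1,\Omega+1]$,
\begin{equation}\label{eq.mode}
h_{\lambda(\omega)}(t)=\exp\Big(-\Big(aA+\frac B{a\omega^2}\Big)\frac t{t_0}\Big)
\frac{\sin\omega t}\omega+O(1/t_0).
\end{equation}
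For $B>0$ the transform is
\[
\frac{s+\varepsilon/a}
{s^3+\omega^2s+(\varepsilon/a)(s^2+\omega^2-1)+a\delta s^2+\delta\varepsilon s}.
\]
Its poles are perturbations of the simple roots $0,\pm\jj\omega$ of
$s^3+\omega^2s$. The real pole is nonpositive and has residue $O(1/t_0)$. The
other two are
$\pm\jj\omega-\frac{a\delta}2-\frac\varepsilon{2a\omega^2}+O(t_0^{-2})$, with
residues $\pm1/(2\jj\omega)+O(1/t_0)$. The error in these poles changes the
response by $O(t\,t_0^{-2}e^{-aAt/(2t_0)})=O(1/t_0)$. This proves
\eqref{eq.mode}. The case $B=0$ is the same, without the real pole. In both
cases $\|h_0\|_\infty=O(t_0)$.

Now let
\[
\omega_l=\frac{2\pi l+\pi/2}{t_0},\qquad
\alpha_l=\int_{\omega_{l-1}}^{\omega_l}\phi_0\,d\omega .
\]
Apply Lemma~\ref{lem.foster} with weight $\alpha_l\omega_l$ at
$\lambda(\omega_l)>0$ whenever $\alpha_l>0$, and weight $t_0^{-2}$ at
$\lambda=0$. Uniformly in $t$,
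\begin{equation}\label{eq.comb}
X_a(t)=\sum_l\alpha_l
\exp\Big(-\Big(aA+\frac B{a\omega_l^2}\Big)\frac t{t_0}\Big)\sin\omega_lt
+O(1/t_0),
\end{equation}
and the same formula holds with $1$ in place of $a$. At $t=t_0$ all the sines
equal one. Hence $X_a(t_0)\to I(aA,B/a)$, which is the first claim.

For the second claim, take any sequence of times $t=t(t_0)$. Passing to a
subsequence, we may assume one of three cases.
\begin{itemize}
\item The times converge to a finite limit. Then $X_1(t)$ converges to the
integral in \eqref{eq.phi0}, of modulus at most $1$.
\item The times satisfy $t\ge xt_0$. Then $|X_1(t)|\le I(xA,xB)+o(1)$.
\item The times satisfy $t\to\infty$ and $t<xt_0$. Replace $\phi_0$ by a step
function on $[1,\Omega]$. This changes the sum in \eqref{eq.comb} by at most the
$\Ls_1$ distance between the two functions. The exponential factor is monotone
in $l$ and bounded by $1$, so the new coefficients of $\sin\omega_lt$ have total
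variation $O(1/t_0)$. The partial sums of $\sin\omega_lt$ are at most
$1/\sin(\pi t/t_0)=O(t_0/t)$ in modulus. Summation by parts shows that the new
sum is $O(1/t)$. Since the $\Ls_1$ distance can be made arbitrarily small,
$X_1(t)\to0$.
\end{itemize}
This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.lower}(a)]
For $\kappa\le4$ the claimed bound is negative, so assume $a>2$. Take
$\Omega^2=a/2$, $x=\frac12$ and $B=a$. Using $e^{-y^2}\le1/y$,
\[
I(xA,xB)\le\int\phi_0\,e^{-\Omega^2/\omega^2}d\omega
\le\frac2\pi\int_1^\Omega\frac{\omega\,d\omega}{\Omega\sqrt{\omega^2-1}}<1 .
\]
As $A\to0$, $I(aA,B/a)\to I(0,1)$. Since
$\int_1^\infty\omega^{-2}(\omega^2-1)^{-1/2}d\omega=1$,
\[
I(0,1)\ge I(0,0)-\frac2\pi\ge\frac2\pi(\ln\Omega-2)
=\frac{\ln\kappa}{2\pi}-\frac{4+\ln2}\pi>\frac{\ln\kappa}{2\pi}-\frac32 .
\]
Choose $A$ small and apply Lemma~\ref{lem.echo}.
\end{proof}

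\begin{proof}[Proof of Theorem~\ref{th.lower}(b)]
Here $a<1$. Take $x\in(a,1)$, and $B=0$ or $B=1$ according to the machine model.
For large $\Omega$ define $A>0$ by $e^{xA}=I(0,0)$. Then $I(xA,xB)\le1$, while
$I(aA,B/a)\ge e^{-1/a}e^{(x-a)A}$. By \eqref{eq.phi0} the latter tends to
infinity with $\Omega$. Apply Lemma~\ref{lem.echo}.
\end{proof}

\section{Proof of Theorem~\ref{th.lower}(c)}\label{app.damp}

The center of the star will have inertia $\mu\in(0,\frac14)$ and damping ratio
$\delta_1$. The index $l\in\{1,2\}$ now refers to a group of leaves with damping
ratio $\delta_l$. The constants $c,C>0$, and those implicit in $O(\cdot)$,
depend only on $\delta_1$, $\delta_2$ and $a$.

\subsection*{The networks}

We start from the signal behind Fej\'er's example of a divergent Fourier series
\cite[Ch.~VIII]{zygmund}. Let $f(v)=1/(\frac32-v)$ for
$\mu\le|v-\frac32|\le\frac12$, and $f=0$ elsewhere. Its transform is the entire
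function
\[
E(s)=2e^{-3s/2}\int_\mu^{1/2}\frac{\sinh sx}x\,dx .
\]
On the imaginary axis it is bounded uniformly in $\mu$, because the sine
integral is bounded. Since $f$ is supported in $[1,2]$, the maximum modulus
principle gives $|E(s)|\le Ce^{-\re s}$ for $\re s\ge0$ and
$|E(s)|\le Ce^{-2\re s}$ for $\re s\le0$. By Cauchy's estimate we can fix
$\zeta>0$, independent of $\mu$, such that
\[
\zeta|E|\le\tfrac12,\qquad\zeta\delta_2|E'|\le1\qquad\text{on }\re s\ge-\delta_2 .
\]
Put $\Phi_1=1+\zeta E$ and $\Phi_2=1-\zeta E$. On that half-plane
$\re\Phi_l\ge\frac12$, and $\delta_l|\im\Phi_l(s)|\le|\im s|$ because $E$ is
real on the real axis.

The function $G_l(z)=z\,\Phi_l(z-\delta_l/2)/(z+\delta_l/2)$ is bounded and
analytic on $\re z\ge0$, and
\[
\re G_l(\jj y)=\frac{y^2\re\Phi_l-\frac12\delta_ly\im\Phi_l}{y^2+\delta_l^2/4}
\ge0 ,
\]
where $\Phi_l$ is evaluated at $\jj y-\delta_l/2$. Let
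$\phi_l(y)=\frac2\pi\re G_l(\jj y)$. Poisson's formula for real $z>0$, followed
by analytic continuation, gives
$G_l(z)=\int_0^\infty z\,\phi_l(y)\,dy/(z^2+y^2)$. In terms of
$s=z-\delta_l/2$,
\begin{equation}\label{eq.Phi}
\Phi_l(s)=(s+\delta_l)\int_0^\infty
\frac{\phi_l(y)\,dy}{s^2+\delta_ls+y^2+\delta_l^2/4},
\qquad\re s>-\delta_l/2 .
\end{equation}
Replace each integral by its Riemann sum with mesh $1/n$ on $(0,n]$. As $\phi_l$
is bounded and continuous, the sums converge locally uniformly in
$\re s>-\delta_1/2$. For each node $y$ with $\phi_l(y)>0$, attach to the center
a swing machine with damping ratio $\delta_l$, line susceptance $\phi_l(y)/n$
and inertia $\phi_l(y)/\big(n(y^2+\delta_l^2/4)\big)$. By \eqref{eq.star}, at
$a=1$ group $l$ contributes to $1/T_{00}$ exactly the Riemann sum for $\Phi_l$.

\subsection*{The response at the original inertia}

Let $a=1$ and fix $\mu$. Since $\Phi_1+\Phi_2=2$, as $n\to\infty$
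\[
T_{00}(s)\to T_*(s):=\frac1{\mu(s+\delta_1)+2}
\]
locally uniformly in $\re s>-\delta_1/2$. The step responses then converge
uniformly in time. To see this, use \eqref{eq.sine} and split the integral at
$\omega=\Omega$. Both $T_{00}$ and $T_*$ have nonnegative real part on the axis,
and $\frac2\pi\int_0^\infty\re T(\jj\omega)\,d\omega=1/\mu$ for both, this being
the initial slope of the response. So the range $\omega>\Omega$ contributes at
most $2/(\mu\Omega)$ to the difference. On $[0,\Omega]$, the function
$\re(T_{00}-T_*)(\jj\omega)$ tends to zero together with its derivative.
Subtracting its value at zero, and using the boundedness of the sine integral,
we see that this range contributes $o(1)$ uniformly in $t$.

The total damping is $1/T_{00}(0)$ and $\vartheta_+=\delta_2^3$. Therefore
\begin{equation}\label{eq.base}
N(1)\to\frac1{2+\mu\delta_1}<\frac12,\qquad
\Lambda\to\frac{2+\mu\delta_1}{\mu\delta_2}.
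\end{equation}

\subsection*{The response at the reduced inertia}

Let $a>1$. Define $\psi_l$ by $\psi_l^2+\delta_l\psi_l=s^2+a\delta_ls$, taking
the branch that is positive for $s>0$. For large $|s|$,
\[
\psi_l(s)=s+c_l+O(1/|s|),\qquad c_l:=(a-1)\delta_l/2 .
\]
By \eqref{eq.star} and \eqref{eq.Phi}, for real $s>0$ the transforms $H_{00}$
converge as $n\to\infty$ to
\[
H_*(s)=\big[\mu(s^2+a\delta_1s)+\psi_1\Phi_1(\psi_1)
+\psi_2\Phi_2(\psi_2)\big]^{-1}.
\]
The responses $X_a$ vanish at zero and, by \eqref{eq.sine}, are Lipschitz with
constant $1/\mu$. By the Arzel\`a--Ascoli theorem and uniqueness of the Laplace
transform, they converge locally uniformly to a function $X_*$ with transform
$H_*$.

Put $V(s)=\mu s+d_*$ with $d_*=2+\mu a\delta_1$, and
$D(s)=E(s+c_1)-E(s+c_2)$. On a half-plane $\re s\ge\sigma_0$, with $\sigma_0$
large and independent of $\mu$, we have $1/H_*=s(V+\zeta D)+O(1)$ and
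$|V+\zeta D|\ge1$. Hence
\[
H_*=\frac1{sV}-\frac{\zeta D}{sV^2}+\frac{\zeta^2D^2}{sV^2(V+\zeta D)}
+O(|s|^{-2}).
\]
We evaluate the inverse transforms at $t=\frac32$. The first and last terms
contribute $O(1)$. The third vanishes for $t<2$, because $e^{2s}D^2$ is bounded
on the half-plane. The second is $-\zeta$ times the convolution of
\[
\int_0^tf(v)\big(e^{-c_1v}-e^{-c_2v}\big)dv
\qquad\text{with}\qquad\mu^{-2}\,t\,e^{-d_*t/\mu}.
\]
Since $c_1<c_2$, the first function is nonnegative on $[0,\frac32]$, and it is
at least $c\ln\frac1{2\mu}$ on $[\frac32-\mu,\frac32]$. The second is
nonnegative and has integral at least $c$ over $[0,\mu]$. It follows that
\[
|X_*(\tfrac32)|\ge c\ln(1/\mu)-C .
\]
For each $\mu$ take $n$ sufficiently large. By \eqref{eq.base}, the resulting
network has $N(\kappa)/N(1)\ge c\ln(1/\mu)-C$ and $\ln\Lambda=\ln(1/\mu)+O(1)$.
Letting $\mu\to0$ proves Theorem~\ref{th.lower}(c). \hfill$\square$

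\end{document}
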